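# Finite Resources Limit Coherence and Select an Optimal Topology Bias in Adaptive Networks of Expanding Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a chaotic network a finite resource can synchronize, and where the resource should be placed. The units are mixing piecewise expanding interval maps with slopes of modulus greater than two, coupled by node-wise diffusive feedback. On every network and over every horizon, the part of the fluctuation spectrum above a fixed level is at most a constant times the gain budget. The gains may be large and may follow any prescribed schedule. Up to a logarithm, the bound also holds for resource-weighted adaptive gains with slightly randomized initial values.

We apply this bound to degree-biased transport on a dense random layer, assuming no baseline coupling and a nondegenerate map. The interaction network is scale-free with exponent $\gamma>2$, and its hubs link mainly to low-degree nodes, as in Barabási–Albert networks. When $N$ nodes receive a total resource $N^\beta$, $0<\beta<1$, the bias $\alpha=\gamma-1$ recruits $N^{\beta+o(1)}$ of them. No allocation achieves a larger exponent, and every other positive bias loses a power of $N$. For $\gamma-2<\alpha\le\gamma-1$, almost all hubs are recruited when their cumulative supply reaches order one, which establishes a hub-first pathway.

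> Chaos creates information at every node of a network, while feedback removes it at a rate limited by the total gain. Here this balance is turned into an inequality for networks of expanding maps that remains valid far from synchrony. On scale-free networks with scarce resources, it identifies one best degree of localization. A weaker bias spends the resource on nodes that receive too little to respond, and a stronger bias spends it on hubs that have already been recruited.

## I. INTRODUCTION

Synchronizing chaotic units requires dissipation, and the dissipation available to a network is limited. Coupling budgets have been studied through the linear stability of complete synchrony, for both static and temporal networks [1,2]. That approach does not describe a network whose budget is far too small for complete synchrony. The relevant questions are then how many nodes become coherent, and in which order.

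The allocation can itself be produced by transport on a second network layer [3]. Li, He, Bi, and Zhang [4] used a degree-biased random walk to set the adaptation rates of local feedback gains in a Hindmarsh–Rose network. They proved eventual synchronization for every bias. Their simulations showed that hubs are recruited first and that coverage depends non-monotonically on the bias. Their convergence theorem addresses neither observation.

Hub-first synchronization and degree-dependent adaptive weights were studied earlier by simulations and mean-field arguments [5–7]. The mathematical difficulty is to show that the neighbors of a hub remain statistically almost independent, although they interact and amplify small perturbations. The theory of weakly coupled lattices [8] excludes strongly coupled hubs. Following Ref. [9], Pereira, van Strien, and Tanzi [10] proved a hub reduction for Bernoulli maps over exponentially long times, assuming separated degree layers and hyperbolic reduced maps. Bian, Lamb, and Pereira [11] treated power-law networks of randomly driven units and verified their hypotheses for random contractions. They describe the statistical typicality of shadowing orbits as generally open. In these reduction theorems the couplings are fixed.

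In this paper, we keep the transport and adaptation laws of Ref. [4] and take piecewise expanding maps as the chaotic units. Theorem 3.3 bounds the coherence of the full nonlinear network by its gain budget. It needs no degree gap, no hyperbolicity of the coupled system, and no dynamical noise. Its conclusion concerns time averages, unlike the uniform estimate of Ref. [10], but it allows many hubs with large and adapting gains. For scale-free networks with a sublinear resource, Theorem 4.4 then gives the optimal bias and, in a range of biases, the recruitment times.

The proof compares the network with independent units whose branches overlap slightly. It draws on volume estimates [12,13], Lasota–Yorke inequalities and their perturbation theory [14,15], concentration for expanding maps [16], and Gaussian linearization of quadratic forms [17]. The new point is that the cost of the comparison is set by the budget and not by the number of nodes, even when the gains remember the trajectory.

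Section II specifies the model, and Section III proves the coherence bound. Section IV derives the recruitment pathway and the optimal bias. Section V states what remains open.

## II. MODELING AND PRELIMINARIES

### A. Network Structure

The interaction layer is an undirected graph on $N$ nodes without loops or isolated nodes. Let $a_{ij}$ be the number of links between $i$ and $j$, and put
$$
k_i=\sum_j a_{ij},\qquad P_{ij}=\frac{a_{ij}}{k_i},\qquad \theta_i(K)=\sum_{j:\,k_j>K}P_{ij}.
$$
Thus $\theta_i(K)$ is the fraction of the links of $i$ that lead to degrees above $K$. Write $V_\kappa=\{i:k_i\ge N^\kappa\}$.

**Definition 2.1.** A sequence of graphs is *scale-free with exponent* $\gamma=\tau+1>2$ if the following hold.

- **(S1)** $|V_\kappa|=N^{1-\tau\kappa+o(1)}$ for each $\kappa\in[0,1/\tau)$, and $\max_i k_i\le N^{1/\tau+o(1)}$.
- **(S2)** $\max_{i\in V_\nu}\theta_i(N^\nu)\to0$ for each $\nu\in(0,1/\tau)$.

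For random objects, $o(1)$ terms tend to zero in probability. "With high probability" means with probability tending to one as $N\to\infty$.

### B. Node Dynamics and Feedback

Node $i$ has a state $x_i\in I=[0,1]$. A map $f:I\to I$ acts at integer times, and feedback acts in between:
$$
x_i(n^+)=f(x_i(n)),\qquad \dot x_i=-d_i(t)\,\eta_i\quad(n<t\le n+1). \tag{1}
$$
Here $d_i\ge0$ and
$$
\eta_i=x_i-M_i,\qquad M_i=\sum_jP_{ij}x_j .
$$
The cube $I^N$ is invariant, so $|\eta_i|\le1$. The initial state $x(0)$ is uniform on $I^N$, and $\bar x$ denotes the network mean.

Let $\mathcal L$ be the transfer operator of $f$ with respect to Lebesgue measure. Let $\operatorname{Var}g=|Dg|(\mathbb R)$ be the total variation of the distributional derivative of $g$. We assume the following.

- **(F1)** $I$ is partitioned into intervals $I_1,\dots,I_q$ of positive length. Each restriction $f_\omega=f|_{I_\omega}$ is $C^2$ up to the endpoints, and $2<\Lambda\le|f_\omega'|\le\Lambda_1$.
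- **(F2)** There is $\vartheta\in(0,1)$ such that $\|\mathcal L^ng\|_1\le C\vartheta^{2n}\operatorname{Var}g$ for all $g$ supported in $I$ with $\int g=0$.

Under (F1), condition (F2) holds whenever $f$ has a unique absolutely continuous invariant probability and that measure is mixing [14,18]. No Markov partition is required. By (F2), the uncoupled means
$$
x_n^*=\int_I f^n(x)\,dx
$$
converge to a limit $x^*$. Section IV also uses a nondegeneracy condition.

- **(F3)** $f$ is continuous at $x^*$, and $\Delta=|f(x^*)-x^*|>0$.

The second iterate of the full tent map satisfies all three conditions, with $x^*=1/2$ and $f(x^*)=0$.

On an integer horizon $T\ge1$ we consider two kinds of gains. All prescribed functions of time are deterministic and piecewise continuous.

**Prescribed gains.** The functions $d_i(t)\ge0$ satisfy $\sum_id_i(t)\le B$. In this case put $\widehat B=B$.

**Adaptive gains.** Given supply rates $s_i(t)\ge0$, let
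$$
\dot d_i=s_i(t)\,\eta_i^2. \tag{2}
$$
The initial gains are independent of each other and of $x(0)$. The gain $d_i(0)$ is uniform on $[d_i^0,d_i^0+w]$, where $d_i^0\ge0$ and $0<w\le1$. A baseline coupling of strength $\sigma$ corresponds to $d_i^0=\sigma k_i$. Put
$$
u_i=\int_0^Ts_i(t)\,dt,\qquad D_i=d_i^0+w+u_i,
$$
so that $d_i(t)\le D_i$ on $[0,T]$. Take any $B\ge\max\{1,\sum_iD_i\}$ and put
$$
\widehat B=B\ln(2+B/w).
$$

In both cases the evolution is deterministic once the initial data are drawn.

### C. Degree-Biased Resource Supply

The transport layer $[b_{ij}]$ is an independent Erdős–Rényi graph with fixed link probability $q_B>0$ and a loop at every node. The resource moves from $i$ to $j$ with probability proportional to $b_{ij}k_j^\alpha$. Detailed balance gives the stationary field [4,19]
$$
p_i^*=\frac{k_i^\alpha c_i}{\sum_jk_j^\alpha c_j},\qquad c_i=\sum_lb_{il}k_l^\alpha. \tag{3}
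$$
For a probability vector $p$, the supply law of Ref. [4] and its cumulative total are
$$
s_i(t)=\delta p_ie^{\mu t},\qquad R(T)=\delta\int_0^Te^{\mu t}\,dt, \tag{4}
$$
with $\delta>0$. We allow all $\mu\ge0$. For $\mu=0$, recruitment takes times polynomial in $N$, far beyond the logarithmic times on which a trajectory can be compared with the uncoupled trajectory from the same initial state.

## III. RESOURCE-LIMITED COHERENCE

In this section $P=P(t)$ may be any prescribed row-stochastic matrix. The network may therefore be directed, weighted, and time-dependent. Positive constants $c,C$ depend only on $f$ and may change from line to line.

The mechanism is simplest for prescribed gains and a map with $q$ full branches of slope $\pm q$. The kicks expand volume by $q^{NT}$, while the feedback contracts it by at most $e^{BT}$. Each joint itinerary therefore has probability at most $e^{BT}q^{-NT}$, so any event is at most $e^{BT}$ times as likely as it is for independent symbols. For general maps, however, feedback also creates itineraries that an isolated unit cannot follow. We first bound their contribution.

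Continue each branch $f_\omega$ affinely to a $C^1$ diffeomorphism of $\mathbb R$. Then $\ln|f_\omega'|$ is Lipschitz. Let $I_\omega^r$ be the closed $r$-neighborhood of $I_\omega$, and let $\phi(y)$ be the point of $I$ nearest to $y$.

A word $\omega\in\{1,\dots,q\}^T$ and an endpoint $y_T\in I$ determine a backward orbit
$$
y_n=f_{\omega_n}^{-1}(y_{n+1}),\qquad 0\le n<T. \tag{5}
$$
Given radii $r_0,\dots,r_{T-1}\in[0,1]$, let $\mathsf m$ be the measure on pairs $(\omega,y_T)$ with density
$$
\prod_{n=0}^{T-1}\frac{\mathbf 1\{y_n\in I_{\omega_n}^{r_n}\}}{|f_{\omega_n}'(y_n)|} \tag{6}
$$
with respect to counting measure times Lebesgue measure.

**Lemma 3.1.** *Under (F1) and (F2), for all real $h_1,\dots,h_T$,*
$$
\int\exp\Big(\sum_{n=1}^Th_n\big(\phi(y_n)-x_n^*\big)\Big)\,d\mathsf m\le\exp\Big(C\sum_nh_n^2+C\sum_nr_n\Big). \tag{7}
$$

*Proof.* Define the operator with overlapping branches
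$$
\mathcal L_rg=\sum_{\omega=1}^q\Big(\frac{g\,\mathbf 1_{I_\omega^r}}{|f_\omega'|}\Big)\circ f_\omega^{-1}.
$$
Then $\mathcal L_0g=\mathcal L(\mathbf 1_Ig)$, which we also write as $\mathcal Lg$. Fix a compact interval $J$ containing $[-1,2]$ and all its images under the branches. With $h_0=r_T=0$, the left side of (7) equals
$$
e^{-\sum_nh_nx_n^*}\int_I\mathcal L_{r_T}e^{h_T\phi}\cdots\mathcal L_{r_0}e^{h_0\phi}\,\mathbf 1_J, \tag{8}
$$
where the exponentials act by multiplication.

*Step 1: variation estimate.* Let $l_0=\min_\omega|I_\omega|$ and $r\le l_0/4$. Let $g\ge0$ be supported in $J$. Branch $\omega$ contributes to $\operatorname{Var}\mathcal L_rg$ at most
$$
\Lambda^{-1}\big[\,|Dg|(\operatorname{int}I_\omega^r)+g_\omega^{\rm left}+g_\omega^{\rm right}\big]+C\int_{I_\omega^r}g,
$$
where $g_\omega^{\rm left}$ and $g_\omega^{\rm right}$ are the limits of $g$ at the endpoints, taken from inside $I_\omega^r$.

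Each endpoint value is at most $|Dg|(U)+(4/l_0)\int_Ig$ for a suitable adjacent interval $U$. At an interior partition point $\zeta$, take $U=[\zeta+r,\zeta+l_0/2)$ for the endpoint $\zeta+r$, and $U=(\zeta-l_0/2,\zeta-r]$ for the endpoint $\zeta-r$. At the two outer endpoints, take $(-r,l_0/2)$ and $(1-l_0/2,1+r)$.

These intervals avoid the overlaps of the open intervals $\operatorname{int}I_\omega^r$. The two families together cover each point at most twice. Since $\|g\|_\infty\le\operatorname{Var}g$, we obtain
$$
\operatorname{Var}\mathcal L_rg\le\Big(\frac2\Lambda+C_0r\Big)\operatorname{Var}g+C_0\int_Ig. \tag{9}
$$

*Step 2: one time step.* Choose $K_0\ge2$ with $2K_0/\Lambda+C_0<K_0$. Let $\mathcal K$ be the set of $g\ge0$ supported in $J$ with $\int_Ig=1$ and $\operatorname{Var}g\le K_0$.

We claim that for $g\in\mathcal K$, $h\in\mathbb R$, and $r\in[0,1]$, there are $\tilde g\in\mathcal K$ and $Z>0$ such that
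$$
\mathcal L_r(e^{h\phi}g)\le Z\tilde g,\qquad \ln Z\le h\int_I\phi g+C(h^2+r), \tag{10}
$$
$$
\|\mathcal L^j(\mathbf 1_I\tilde g-\mathcal Lg)\|_1\le C\vartheta^j\sqrt{h^2+r}\qquad(j\ge0). \tag{11}
$$

Suppose first that $h^2+r\le c_0$, where $c_0$ is a small constant. Put
$$
z=\int_Ie^{h\phi}g,\qquad g^h=\frac{e^{h\phi}g}{z},\qquad z'=\int_I\mathcal L_rg^h,\qquad \tilde g=\frac{\mathcal L_rg^h}{z'},\qquad Z=zz'.
$$
The function $(\mathcal L_r-\mathcal L_0)g^h$ is nonnegative and has integral at most $Cr$. Hence $1\le z'\le1+Cr$. Also $\operatorname{Var}g^h\le e^{2|h|}(K_0+|h|)$, so (9) gives $\tilde g\in\mathcal K$ if $c_0$ is small enough. Hoeffding's lemma gives $\ln z\le h\int_I\phi g+h^2/8$, which proves (10).

For (11), write
$$
\mathbf 1_I\tilde g-\mathcal Lg=\mathcal L(g^h-g)+(\mathbf 1_I\tilde g-\mathcal Lg^h).
$$
The function $\mathbf 1_I(g^h-g)$ has integral zero and variation at most $C|h|$, so (F2) controls the first term. The second term has integral zero, variation at most $C$, and $L^1$ norm at most $Cr$. Its image under $\mathcal L^j$ therefore has norm at most $C\min\{r,\vartheta^{2j}\}\le C\sqrt r\,\vartheta^j$.

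If $h^2+r>c_0$, take $\tilde g=\mathbf 1_J$ and $Z=qK_0e^{|h|}$. The first inequality in (10) is immediate. The second holds because $1+|h|\le C(h^2+r)$. Finally, $\mathbf 1_I-\mathcal Lg$ has integral zero and, by (9), variation at most $C$. So (F2) gives (11).

*Step 3: iteration.* Start from $g_0=\mathbf 1_J$. Apply Step 2 to $(g_n,h_n,r_n)$ to obtain $g_{n+1}$ and $Z_n$. By positivity, (8) is at most $\prod_{n=0}^TZ_ne^{-h_nx_n^*}$. Telescoping with (11) gives
$$
\Big|\int_I\phi g_n-x_n^*\Big|\le\|\mathbf 1_Ig_n-\mathcal L^n\mathbf 1_I\|_1\le C\sum_{j<n}\vartheta^{n-1-j}\sqrt{h_j^2+r_j}.
$$
Multiply by $|h_n|$ and sum over $n$. By Young's convolution inequality, the sum is at most $C\sum_n(h_n^2+r_n)$. Together with (10), this proves (7). ∎

There is no constant prefactor in (7). This is essential, because the estimate will be multiplied over all $N$ nodes.

We now assign radii to the nodes. Put $e_{i,n}=\min\{1,\int_n^{n+1}d_i\}$ for prescribed gains and $e_{i,n}=\min\{1,D_i\}$ for adaptive gains. These deterministic numbers bound the displacement of node $i$ during $(n,n+1]$. Define
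$$
r_{i,T}=0,\qquad r_{i,n}=\tfrac12(r_{i,n+1}+e_{i,n}).
$$
Let $\omega_i$ be the actual itinerary of node $i$, so that $x_i(n)\in I_{\omega_{i,n}}$. Let $y_{i,n}$ be the backward orbit (5) with this itinerary and endpoint $x_i(T)$. Inverse branches contract by a factor of at least two, so
$$
|x_i(n)-y_{i,n}|\le r_{i,n}\le1,\qquad \sum_{i,n}r_{i,n}\le\sum_{i,n}e_{i,n}\le BT. \tag{12}
$$
Let $\mathsf M$ be the product over the nodes of the measures (6) with these radii.

**Lemma 3.2.** *Assume (F1). For prescribed or adaptive gains, every nonnegative measurable function $\Psi$ of the joint itinerary $\boldsymbol\omega$ and the endpoint $x(T)$ satisfies*
$$
\mathbb E\,\Psi(\boldsymbol\omega,x(T))\le e^{CT\widehat B}\int\Psi\,d\mathsf M. \tag{13}
$$

*Proof.* Consider prescribed gains first, and fix $\boldsymbol\omega$. On the set of initial states with this itinerary, $x(0)\mapsto x(T)$ is the restriction of a $C^1$ diffeomorphism. The feedback flow has divergence $-\sum_id_i(1-P_{ii})\ge-B$. By Liouville's formula and (12), the Jacobian has modulus at least
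$$
e^{-BT}\prod_{i,n}|f_{\omega_{i,n}}'(x_i(n))|\ \ge\ e^{-CBT}\prod_{i,n}|f_{\omega_{i,n}}'(y_{i,n})|. \tag{14}
$$
By (12), all indicators in (6) equal one. Changing variables and summing over $\boldsymbol\omega$ proves (13).

For adaptive gains, use the map $(x(0),d(0))\mapsto(x(T),d(T))$. It is again injective on each itinerary. The right side of (2) does not depend on $d$, so the divergence is unchanged and (14) still holds. It remains to bound the volume occupied by the final gains.

Put $\epsilon_0=1/(12(\Lambda_1+1))$ and $\mathcal C=\{i:D_i>\epsilon_0\}$. Then $|\mathcal C|\le B/\epsilon_0$. For each $i\in\mathcal C$, record the following integers:

- $\lfloor x_i(n)/w\rfloor$ for $0\le n\le T$;
- $\lfloor d_i(t)/w\rfloor$ at each time $t\le T$ when $\int_0^ts_i$ first reaches a positive multiple of $\epsilon_0$.

There are at most $3BT/\epsilon_0$ entries, each with at most $1+B/w$ possible values. The number of possible records is thus at most $e^{CT\widehat B}$.

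Take two trajectories $(x,d)$ and $(x',d')$ with the same itinerary, the same record, and $x(T)=x'(T)$. Put $z=x-x'$ and
$$
X=\sup_{t\le T}\|z(t)\|_\infty,\qquad Y=\max_{0\le n\le T}\|z(n)\|_\infty,\qquad E=\sup_{t\le T}\|d(t)-d'(t)\|_\infty .
$$
We have $|\eta_i^2-\eta_i'^2|\le4X$. The two gains of a node differ by at most $w$ initially and at each recorded time. Since the most recent such time, the node has received supply at most $\epsilon_0$. This also holds outside $\mathcal C$, where $u_i\le\epsilon_0$. Hence
$$
E\le w+4\epsilon_0X.
$$

Between kicks,
$$
\dot z=-\operatorname{diag}(d)(\mathrm{Id}-P)z-\operatorname{diag}(d-d')\,\eta'.
$$
The homogeneous equation has a row-stochastic propagator, so $X\le\Lambda_1Y+E$.

For $i\in\mathcal C$, the record gives $|z_i(n)|\le w$. For $i\notin\mathcal C$, expansion along the common branch gives
$$
\Lambda|z_i(n)|\le|z_i(n^+)|\le|z_i(n+1)|+2\epsilon_0X+E.
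$$
Backward induction from $z_i(T)=0$ yields $|z_i(n)|\le2\epsilon_0X+E$. Thus $Y\le w+6\epsilon_0X$ and
$$
X\le(\Lambda_1+1)(w+6\epsilon_0X),\qquad\text{so}\qquad X\le2(\Lambda_1+1)w.
$$

Integrating (2) over the whole horizon now gives $|d_i(T)-d_i'(T)|\le w(1+Cu_i)$ for every $i$. For a fixed itinerary, record, and endpoint $x(T)$, the final gains therefore lie in a box of volume at most $w^Ne^{CB}$. The factor $w^N$ cancels the initial density $w^{-N}$. Change variables using (14), integrate out $d(T)$, and sum over records and itineraries to obtain (13). ∎

To measure coherence, put $v(n)=x(n)-x_n^*\mathbf 1$. For a deterministic symmetric matrix $0\preceq\Pi\preceq\mathrm{Id}$, define
$$
Q_T(\Pi)=\sum_{n=1}^Tv(n)^\top\Pi\,v(n).
$$

**Theorem 3.3 (resource–coherence inequality).** *Assume (F1) and (F2). There are $c,C>0$, depending only on $f$, such that for every network, every horizon, and all prescribed or adaptive gains as in Section II B,*
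$$
\mathbb E\,e^{cQ_T(\Pi)}\le e^{CT(\operatorname{tr}\Pi+\widehat B)}. \tag{15}
$$
*In particular, with a larger $C$,*
$$
\mathbb P\big\{Q_T(\Pi)>CT(\operatorname{tr}\Pi+\widehat B)\big\}\le e^{-T(\operatorname{tr}\Pi+\widehat B)}. \tag{16}
$$
*If prescribed gains satisfy $\sum_id_i(t)\le B$ for all $t\ge0$, then for Lebesgue-almost every initial state, $Q_T(\Pi)\le CT(\operatorname{tr}\Pi+B)$ for all sufficiently large $T$.*

*Proof.* Let $V\in\mathbb R^{NT}$ have entries $\phi(y_{i,n})-x_n^*$ for $1\le n\le T$. Lemma 3.1 and (12) give
$$
\int e^{\langle h,V\rangle}d\mathsf M\le e^{C_1\|h\|^2+C_1BT}\qquad(h\in\mathbb R^{NT}).
$$
Let $\Pi_T$ be block diagonal with $T$ copies of $\Pi$. Let $\xi$ be a standard Gaussian vector and put $c_1=1/(8C_1)$. By Tonelli's theorem,
$$
\begin{aligned}
\int e^{c_1V^\top\Pi_TV}d\mathsf M
&=\mathbb E_\xi\int e^{\sqrt{2c_1}\,\langle\Pi_T^{1/2}\xi,V\rangle}d\mathsf M\\
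&\le e^{C_1BT}\det\big(\mathrm{Id}-\tfrac12\Pi_T\big)^{-1/2}\le e^{C_1BT+T\operatorname{tr}\Pi/2}.
\end{aligned}
$$
By (12), $Q_T(\Pi)\le2V^\top\Pi_TV+2BT$. Since $V$ is a function of $(\boldsymbol\omega,x(T))$, Lemma 3.2 proves (15) with $c=c_1/2$. Markov's inequality gives (16), and the Borel–Cantelli lemma gives the last assertion. ∎

To interpret the theorem, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $T^{-1}\sum_n\mathbb E\,v(n)v(n)^\top$. Apply Jensen's inequality to (15), with $\Pi$ the projection onto the eigenvalues above a large constant $C$. This gives
$$
\sum_{j=1}^N(\lambda_j-C)_+\le C\widehat B. \tag{17}
$$
All collective modes therefore draw on one budget. Similarly, the time-averaged mean square of $\bar x(n)-x_n^*$ is at most $C(1+\widehat B)/N$.

The linear dependence on $B$ cannot be improved. Take a continuous $f$ and a star whose center has gain zero. Give $\lfloor B/d\rfloor$ leaves the gain $d=\ln(2\Lambda_1)$. Their distances to the center are at least halved at every step, so as $T\to\infty$ they produce an eigenvalue of order $B$.

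## IV. RECRUITMENT PATHWAYS AND OPTIMAL BIAS

### A. The Stationary Resource Field on Scale-Free Networks

We first determine how the transport layer divides the resource among degree classes.

**Lemma 4.1.** *Assume (S1), fix $\alpha>0$, and put $\rho=\max\{1,\alpha/\tau\}$. Then, uniformly in $i$,*
$$
p_i^*=k_i^\alpha N^{-\rho+o(1)}. \tag{18}
$$

*Proof.* Divide the range of $\ln k_i/\ln N$ into short intervals. By (S1),
$$
\sum_ik_i^\alpha=\max_{0\le\kappa\le1/\tau}N^{1+(\alpha-\tau)\kappa+o(1)}=N^{\rho+o(1)}.
$$
This sum bounds every $c_i$ from above.

For fixed $\kappa\in[0,1/\tau)$, the set $V_\kappa$ has polynomial size. Chernoff's bound and a union bound show that, with high probability, every node has at least $q_B|V_\kappa|/2$ transport neighbors in it. Hence $c_i\ge N^{1+(\alpha-\tau)\kappa-o(1)}$ for all $i$. Taking $\kappa=0$, or $\kappa$ close to $1/\tau$, gives $c_i=N^{\rho+o(1)}$. Substitution in (3) proves (18). ∎

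The next lemma checks Definition 2.1 for the Barabási–Albert model [20], the network type simulated in Ref. [4], by standard urn estimates. We start from two nodes joined by $m\ge1$ links. Each new node sends $m$ links to existing nodes, chosen independently with probability proportional to degree.

**Lemma 4.2.** *The Barabási–Albert graph satisfies (S1) and (S2) with $\tau=2$.*

*Proof.* Let $Y_t$ be the total degree of a fixed set of existing nodes when the graph has $t$ nodes. Its next increment is binomial with $m$ trials and mean $Y_t/(2(t-1))$. For a single node $i$ and an integer $j\ge1$, this gives
$$
\mathbb E[Y_{t+1}^j\mid Y_t]\le\Big(1+\frac{j}{2(t-1)}\Big)Y_t^j+\frac{C_j}{t}Y_t^{j-1}.
$$
Induction on $j$ yields $\mathbb EY_t^j\le C_j'(t/i)^{j/2}$. By Markov's inequality with $j$ large, for each $\nu>0$ and with high probability,
$$
k_i\le N^\nu\sqrt{N/i}\quad\text{for all }i. \tag{19}
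$$
This proves the upper bounds in (S1).

For the lower bound, fix $0<\kappa<1/2$ and take the first $a=\lceil N^{1-2\kappa}\rceil$ nodes. Dividing $Y_t$ by $\prod_{u=a}^{t-1}(1+\frac1{2(u-1)})\sim\sqrt{t/a}$ gives a martingale. It has mean $2m(a-1)$ and variance at most $C\sum_{t\ge a}(a/t)^{3/2}=O(a)$. Hence $Y_N=(2m+o(1))\sqrt{aN}$.

Nodes of degree below $N^\kappa$ contribute at most $(1+o(1))\sqrt{aN}$ to this sum. By (19), nodes with $i\le aN^{-3\nu}$ contribute $o(\sqrt{aN})$, and each other node contributes at most $N^{5\nu/2}\sqrt{N/a}$. So $|V_\kappa|\ge aN^{-3\nu}$ with high probability.

For (S2), apply (19) with $\nu/4$. All nodes of $V_\nu$ are then born by time $t_0=\lceil N^{1-\nu}\rceil$. If $i\in V_\nu$ has degree $y$ at time $t_0$, it follows that $\theta_i(N^\nu)\le y/k_i$. For $y\le\ln N$ this tends to zero.

For any node with $y>\ln N$, the number of later links dominates a sum of independent Bernoulli variables with total mean at least $\nu y\ln N/3$. By Chernoff's bound and a union bound, with high probability all these nodes gain at least half that many links. Then $y/k_i\le6/(\nu\ln N)$. ∎

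### B. Node-Level Recruitment

From now on assume (F1)–(F3). Fix a tolerance $0<\varepsilon\le\Delta/8$ so small that
$$
|x-x^*|\le2\varepsilon\quad\Longrightarrow\quad|f(x)-x^*|\ge\Delta/2. \tag{20}
$$
Given a probability vector $p$, we consider two ways of using the resource.

- **Adaptive allocation:** equations (2) and (4), with $d_i^0=0$, $w\le1/N$, and $B=1+R(T)$.
- **Constant allocation:** $d_i=Rp_i$ at all times, with $B=R\ge1$. Here $R(T)$ means $R$.

Put $\ell=1$ for adaptive allocation with $\mu>0$, and $\ell=\lfloor T/8\rfloor$ otherwise. With this choice, $R(T)$ changes by a bounded factor over the last $4\ell$ steps.

**Definition 4.1.** Node $i$ is *recruited at horizon* $T\ge8$ if
$$
|x_i(n)-\bar x(n)|\le\varepsilon
$$
for more than three quarters of the integers $n\in(T-2\ell,T]$. The number of recruited nodes is $\mathcal N(T)$.

For $\mu>0$ this requires agreement with the network mean at two consecutive times, a discrete version of the sustained recruitment of Ref. [4]. In the other cases the observation window is proportional to $T$.

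**Theorem 4.3.** *There are positive constants $u_-,u_+,C_*,T_0$, depending only on $f,\varepsilon,\delta,\mu$, with the following property. Fix a graph, a probability vector $p$, and $K\ge1$. Put $\mathcal E(T)=C_*\widehat B\,T/\ell$. For adaptive allocation, with probability at least $1-1/N$, both statements below hold at every horizon $T\ge T_0$ with $\mathcal E(T)\le N$.*

1. *No node with $p_iR(T)\le u_-$ is recruited. In particular, $\mathcal N(T)\le R(T)/u_-$.*
2. *Among the nodes with $p_iR(T)\ge u_+$ and $\theta_i(K)\le\varepsilon/16$, those that are not recruited have total degree at most $K\mathcal E(T)$.*

*For constant allocation and almost every initial state, both statements hold at all sufficiently large $T$ with $\mathcal E(T)\le N$.*

*Proof.* Choose an integer $T_0\ge8$ such that $|x_n^*-x^*|\le\varepsilon/16$ for $n\ge T_0/2$. This covers the last $4\ell$ steps of every horizon considered. We will take $u_+\ge1$.

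*Step 1: the inputs are usually close to $x^*$.* Let $H$ be the set of nodes with $p_iR(T)\ge u_+$ and $\theta_i(K)\le\varepsilon/16$. Then $|H|\le B$. For $i\in H$, put
$$
W_{ij}=a_{ij}\mathbf 1\{k_j\le K\}/\sqrt{k_i}.
$$
The Cauchy–Schwarz inequality gives $\|Wv\|^2\le K\|v\|^2$. Also $\operatorname{tr}W^\top W\le K|H|$, since $a_{ij}\le k_j$.

Apply (16) with $\Pi=W^\top W/K$ and with $\Pi=\mathbf 1\mathbf 1^\top/N$ to obtain
$$
\sum_{n=1}^T\|Wv(n)\|^2\le CKT\widehat B,\qquad N\sum_{n=1}^T(\bar x(n)-x_n^*)^2\le CT\widehat B. \tag{21}
$$
For adaptive allocation $\widehat B\ge\ln N$, so each bound fails with probability at most $N^{-T}$. The total over $T\ge8$ is at most $1/N$. For constant allocation, both bounds hold almost surely for all large $T$. The rest of the proof is deterministic.

Take $C_*$ large. The second bound in (21) and $\mathcal E(T)\le N$ show that
$$
|\bar x(n)-x^*|\le\varepsilon/2 \tag{22}
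$$
at all but at most $\ell/8$ of the last $2\ell$ integer times.

Call step $n$ *quiet* for node $i$ if $|M_i(t)-x^*|\le\varepsilon/4$ throughout $(n-1,n]$. Let $e$ be the vector $(e_{j,n-1})_j$ of displacement bounds, so that $\|We\|^2\le KB$. For $i\in H$ and $t\in(n-1,n]$, during the last $4\ell$ steps,
$$
|M_i(t)-x^*|\le\frac{|(Wv(n))_i|+(We)_i}{\sqrt{k_i}}+\frac\varepsilon8 .
$$
Let $n_i$ count the steps among these that are not quiet for $i$. Then (21) gives $\sum_{i\in H}k_in_i\le C\varepsilon^{-2}KT\widehat B$. For $C_*$ large, the nodes with $n_i>\ell/8$ therefore have total degree at most $K\mathcal E(T)$.

*Step 2: a small supply is insufficient.* Take $u_-=\Delta/16$ and $C_*\ge16/\Delta$, so that $w\le1/N\le\Delta/16$. A node with $p_iR(T)\le u_-$ has gain at most $\Delta/8$ throughout. By (20),
$$
|x_i(n)-x^*|\le2\varepsilon\quad\Longrightarrow\quad|x_i(n+1)-x^*|\ge3\Delta/8>2\varepsilon .
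$$
Split the observation window into $\ell$ consecutive pairs of times. At least $7\ell/8$ pairs satisfy (22) at both times. In each such pair, the node is at least once farther than $\varepsilon$ from $\bar x$. It is therefore not recruited, which proves statement 1.

*Step 3: a large supply builds a large gain.* Put $d_+=\ln(4/\varepsilon)$. Let $i\in H$ have $n_i\le\ell/8$. We claim that $d_i(T-2\ell)\ge d_+$ if $u_+$ is large enough. For constant allocation it suffices that $u_+\ge d_+$.

For adaptive allocation, suppose the claim fails. Since the gain is nondecreasing, $|\dot x_i|\le d_+$ up to time $T-2\ell$. Split the $2\ell$ steps preceding the window into pairs. At least $\ell/2$ pairs consist of two quiet steps, say $n$ and $n+1$.

By (20), one of $x_i(n)$ and $x_i(n^+)$ is at distance at least $2\varepsilon$ from $x^*$. Hence $|\eta_i|\ge\varepsilon/2$ for a time $\varepsilon/d_+<1$ just before or just after $n$, and
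$$
\int_{n-1}^{n+1}\eta_i^2\,dt\ge\frac{\varepsilon^3}{4d_+}.
$$
By (4) and the choice of $\ell$, we have $s_i(t)\ge c_\mu\,p_iR(T)/\ell$ for $t\ge T-4\ell$, where $c_\mu>0$ depends only on $\mu$. Summing over the quiet pairs gives
$$
d_i(T-2\ell)\ge\frac{c_\mu\varepsilon^3u_+}{8d_+}.
$$
For large $u_+$ this is a contradiction, so the claim holds.

*Step 4: a large gain recruits.* By (1), $x_i(n)$ is a convex combination of $x_i((n-1)^+)$ and the values of $M_i$ on $(n-1,n]$. Within the window, the first weight is at most $e^{-d_+}=\varepsilon/4$. Thus $|x_i(n)-x^*|\le\varepsilon/2$ at every quiet step. With (22), this gives $|x_i(n)-\bar x(n)|\le\varepsilon$ at all but at most $\ell/4$ of the $2\ell$ times. The node is recruited, and Step 1 completes the proof of statement 2. ∎

Recruitment is thus governed by the cumulative supply $p_iR(T)$ of the individual node. Correlations in the network can produce exceptions, but their total degree is limited by the budget.

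### C. Recruitment Order and the Localization–Coverage Tradeoff

For $0<\beta<1$ and $\alpha>0$, define the coverage exponent
$$
\chi(\alpha)=\begin{cases}1-\dfrac{\tau(1-\beta)}{\alpha},&\alpha\le\tau,\\[2ex] \dfrac{\tau\beta}{\alpha},&\alpha\ge\tau.\end{cases} \tag{23}
$$
It increases strictly up to $\chi(\tau)=\beta$ and then decreases strictly. Let $T_i$ be the first horizon $T\ge T_0$ at which node $i$ is recruited.

**Theorem 4.4.** *Assume (F1)–(F3), and let the interaction layer be scale-free with exponent $\gamma=\tau+1>2$ in the sense of Definition 2.1. Use adaptive allocation with $p=p^*$ and $w=N^{-A}$, where $A\ge1$, $\alpha>0$, $\delta>0$, and $\mu\ge0$ are fixed. In statements 1 and 2, let $R(T)=N^{\beta+o(1)}$ with $0<\beta<1$. The following hold with high probability.*

1. ***Coverage.*** *For every $\alpha>0$, $\mathcal N(T)\le N^{\max\{\chi(\alpha),0\}+o(1)}$. If*
$$
\alpha>\max\{\tau-1,\ \tau(1-\beta)\}\qquad\text{and}\qquad\tau\beta(\alpha-\tau+1)<\alpha, \tag{24}
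$$
*then $\mathcal N(T)=N^{\chi(\alpha)+o(1)}$.*

2. ***Optimal bias.*** *The bias $\alpha=\gamma-1$ recruits $N^{\beta+o(1)}$ nodes. Every other fixed $\alpha>0$ recruits fewer by a power of $N$. No sequence of graphs and allocation vectors achieves an exponent above $\beta$.*

3. ***Hub-first order.*** *Let $\gamma-2<\alpha\le\gamma-1$ and $0<\kappa<1/\tau$. There is a constant $C$, independent of $N$, such that all but a vanishing fraction of the nodes of $V_\kappa$ satisfy $u_-<p_i^*R(T_i)\le C$. For these nodes,*
$$
T_i\asymp\frac1{p_i^*}\quad(\mu=0),\qquad T_i=\frac1\mu\ln\frac1{p_i^*}+O(1)\quad(\mu>0), \tag{25}
$$
*where $1/p_i^*=N^{1+o(1)}k_i^{-\alpha}$.*

*For constant allocation with $R=N^{\beta+o(1)}$, with high probability over the two layers, statements 1 and 2 hold for almost every initial state at all sufficiently large horizons.*

*Proof.* In statements 1 and 2 we have $T/\ell=O(\ln N)$ and $\widehat B=N^{\beta+o(1)}$. Hence $\mathcal E(T)=N^{\beta+o(1)}\le N$ for large $N$, and Theorem 4.3 applies to either kind of allocation. Put
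$$
\kappa_0=\frac{\rho-\beta}{\alpha}>0,\qquad\text{so that}\qquad\chi(\alpha)=1-\tau\kappa_0 .
$$
By (18) and Theorem 4.3(1), every recruited node has degree at least $N^{\kappa_0-o(1)}$. The upper bound in statement 1 follows from (S1).

Now assume (24). We claim that
$$
\kappa_0<1/\tau,\qquad\beta<1-(\tau-1)\kappa_0. \tag{26}
$$
For $\alpha\le\tau$, we have $\beta=1-\alpha\kappa_0$, and the two inequalities read $\alpha>\tau(1-\beta)$ and $\alpha>\tau-1$. For $\alpha\ge\tau$, we have $\kappa_0=1/\tau-\beta/\alpha$. The first inequality is then automatic, and the second is the last condition in (24).

Choose $\kappa>\kappa_0$ close enough that (26) also holds with $\kappa$. Choose $0<\nu<\kappa$ with $\beta+\nu<1-(\tau-1)\kappa$, and take $K=N^\nu$. By (18) and (S2), every node of $V_\kappa$ meets both conditions of Theorem 4.3(2) for large $N$. The number of these nodes that are not recruited is at most
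$$
K\mathcal E(T)N^{-\kappa}=N^{\beta+\nu-\kappa+o(1)}=o(|V_\kappa|).
$$
Thus $\mathcal N(T)\ge N^{1-\tau\kappa-o(1)}$. Since $\kappa$ may be arbitrarily close to $\kappa_0$, statement 1 follows.

Condition (24) holds at $\alpha=\tau$, where $\chi=\beta$. For every other $\alpha>0$, we have $\max\{\chi(\alpha),0\}<\beta$. The bound $\mathcal N(T)\le R(T)/u_-$ of Theorem 4.3 holds for every graph and every $p$. This proves statement 2.

For statement 3, we have $\rho=1$, so $\min_{i\in V_\kappa}p_i^*\ge N^{\alpha\kappa-1-o(1)}$. Consider the horizons $T_0,2T_0,4T_0,\dots$ if $\mu=0$, and $T_0,T_0+1,\dots$ if $\mu>0$. Stop once $p_i^*R(T)\ge u_+$ for all $i\in V_\kappa$. There are $O(\ln N)$ such horizons, and consecutive values of $R$ have a bounded ratio. Every horizon up to the last one satisfies $\mathcal E(T)\le N^{1-\alpha\kappa+o(1)}\le N$.

Assign to each $i\in V_\kappa$ the first horizon in this list with $p_i^*R(T)\ge u_+$. At that horizon $p_i^*R(T)\le C$. Apply Theorem 4.3(2) with $K=N^\nu$, $0<\nu<\kappa$, and sum over the list. The number of nodes not recruited at their assigned horizon is at most
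$$
N^{1-(\alpha+1)\kappa+\nu+o(1)}.
$$
Since $\alpha+1>\tau$, this is $o(|V_\kappa|)$ for small $\nu$. All other nodes of $V_\kappa$ satisfy $p_i^*R(T_i)\le C$, and Theorem 4.3(1) gives $p_i^*R(T_i)>u_-$. Formula (25) now follows from (4) and (18). ∎

The optimum has a simple meaning. The sum $\sum_ik_i^\alpha$ is dominated by the periphery when $\alpha<\gamma-1$ and by the largest hubs when $\alpha>\gamma-1$. Only at the transition does every degree scale hold a share $N^{-o(1)}$ of the resource. The optimal bias is therefore the same for all $\beta\in(0,1)$ and for all maps satisfying (F1)–(F3). For Barabási–Albert networks it is $\alpha=2$.

This optimum concerns scarce resources, when only a vanishing fraction of the nodes can be recruited and the network mean is nearly constant. The simulations of Ref. [4] include baseline coupling and reach a coverage of order one, so they lie in a different regime.

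## V. CONCLUSION

For mixing piecewise expanding maps with slopes of modulus greater than two, the gain budget bounds the coherence of the nonlinear network, whatever its size and topology. The bound has the optimal order for prescribed gains and loses only a logarithm for adaptive gains with randomized initial values. On scale-free networks with a sublinear resource, no baseline coupling, and a nondegenerate map, it shows that $\gamma-1$ is the unique positive bias with the best coverage exponent. For $\gamma-2<\alpha\le\gamma-1$, it also gives the recruitment times of almost all hubs.

Three questions remain open. Outside the range (24), only the upper bound on coverage is proved; this includes the borderline bias $\alpha=1$ on Barabási–Albert networks. The adaptive results allow initial gains of any polynomially small width, but not gains that are exactly zero. Finally, the proofs use uniform expansion and do not establish the same laws for the Hindmarsh–Rose flow.
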